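# A SHORT PROOF OF FINITE-SINKHORN GREEDY RECOVERY AND EXACT PENALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A truncated Sinkhorn iteration returns a matrix whose rows need not sum to one. Anonymous (2026) showed that its distance to the greedily decoded permutation is nevertheless controlled by the integrality violation $Q(X)=\sum_{i,j}X_{ij}(1-X_{ij})$, and deduced an exact-penalty theorem for the quadratic assignment problem. We give a simpler proof, with the same hypotheses and constants. It rests on one inequality, proved in two displayed lines: every row of $X$ has an entry of size at least $1-Q(X)$. For $Q(X)<1/2$, greedy decoding is therefore entrywise rounding, and the error bound is a scalar estimate. In a separate argument, we lower the global recovery constant from $4n$ to $2n$ and show that $2n$ is optimal for every $n\ge3$ and every number of Sinkhorn cycles.

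## 1 INTRODUCTION

The Quadratic Assignment Problem (QAP) asks for a permutation matrix minimizing a quadratic cost (Koopmans & Beckmann, 1957). Continuous methods search over fractional matrices and round at the end. Their analysis needs an error bound saying that a nearly integral matrix is close to the permutation it is rounded to.

Sinkhorn-Reparameterized Primal-Dual Optimization (SRPD; Anonymous, 2026) generates fractional matrices by finitely many row and column normalizations. These matrices may lie outside the Birkhoff polytope, so error bounds for doubly stochastic matrices do not apply. Unit column sums alone are not enough either: a matrix with one row of ones and zeros elsewhere is integral but far from every permutation. The main theorem of that paper, Theorem 4.1, gives the required bound for greedy rounding. Its exact-penalty result, Theorem 4.2, is a consequence.

The difficulty is to prevent the large entries of different columns from sharing a row. The original proof locates the column maxima and excludes a collision by contradiction. We instead show directly that every row $i$ satisfies

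$$\max_j X_{ij}\ \ge\ 1-Q(X). \tag{1}$$

When $Q(X)<1/2$, these entries exceed $1/2$. They cannot collide, because the columns sum to one exactly.

This paper makes two contributions:

- **A direct recovery proof.** We prove (1) by averaging an inequality between entries of a single column, and obtain the recovery theorem by rounding. The entire argument is Appendix A.1 and uses no external result. Appendix A.2 deduces exact penalization.
- **The optimal constant.** A supplementary argument, which the main proof does not use, halves the global recovery constant and shows that no further reduction is possible for $n\ge3$.

## 2 Related Work

### 2.1 Error Bounds and Exact Penalties

For doubly stochastic $X$, Marcus & Ree (1959) proved that some permutation matrix $P$ satisfies $\langle X,P\rangle\ge\|X\|_F^2$, which is equivalent to $\|X-P\|_1\le2Q(X)$; see also Bouthat et al. (2023). Jiang et al. (2016) obtain exact penalties on the Birkhoff polytope by concavity. Liu et al. (2024) treat all column-stochastic matrices, with an error bound that includes a term for the row residual. They also describe the standard principle, used in Appendix A.2, that an error bound and a Lipschitz objective give an exact penalty.

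### 2.2 Sinkhorn Normalization

Alternating normalization of a positive square matrix converges to a doubly stochastic matrix (Sinkhorn, 1964). With zero entries it can instead oscillate between two block-structured limits (Aas, 2012), and the iterates can be used to find obstructions to a perfect matching (Hayashi et al., 2022). Our extremal example is an instance of this known oscillation.

### 2.3 Recovery after Finite Normalization

The closest work is Anonymous (2026, Appendix A.4), which contains the only earlier proof of the recovery theorem that we know. That proof is already elementary. It introduces the last scaling factors $c_j$, the column maxima $m_j$, the column violations $q_j$, and the deficit $E=\sum_j(1-m_j)$. It establishes $c_jm_j\le1$, $1-m_j\le q_j$, $E\le Q$, and $m_j\ge1-Q$. For $Q<1/2$, a row $i$ with no column maximum then gives the contradiction

$$1=\sum_jc_jX_{ij}\le\sum_j\frac{X_{ij}}{m_j}\le\sum_j\frac{1-m_j}{m_j}\le\frac{E}{1-Q}\le\frac{Q}{1-Q}<1 .$$

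Our proof replaces these auxiliary quantities, the four preliminary estimates, and the contradiction by inequality (1). We take from that paper the observation that only the last normalization cycle matters, and the use of the level $1/2$ to identify the greedy output. The short treatments of large $Q$, of the marginal residual, and of the passage to exact penalization also follow that paper.

## 3 Finite Sinkhorn Maps and Greedy Decoding

All matrices are $n\times n$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, scalar functions act entrywise, and $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$.

### 3.1 Objective and Integrality Violations

Let $\mathcal P_n$ be the set of permutation matrices. For real matrices $F,D,C$, put

$$f(X):=\operatorname{tr}(FXDX^\top)+\operatorname{tr}(C^\top X),\qquad v^\star:=\min_{P\in\mathcal P_n}f(P).$$

Call $h:[0,1]\to\mathbb R_+$ *admissible* when it is continuous, vanishes exactly at $0$ and $1$, and has finite $\kappa_h:=\sup_{0<x<1}x(1-x)/h(x)$. With $H_h(X):=\sum_{i,j}h(X_{ij})$, this definition gives

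$$Q(X):=\sum_{i,j}X_{ij}(1-X_{ij})\le\kappa_hH_h(X),\qquad X\in[0,1]^{n\times n}. \tag{2}$$

### 3.2 Normalization and Decoding

**Finite normalization.** Let $T_r$ divide each row by its sum, and let $T_c$ do the same for columns. For a real matrix $Z$ and an integer $K\ge1$, set

$$\mathcal S_K(Z):=(T_cT_r)^K(\exp Z).$$

Thus $X=\mathcal S_K(Z)$ has the form $T_c(R)$, where $R$ is positive with unit row sums. Its marginal residual is $r_{\mathcal B}(X):=\|X\mathbf 1-\mathbf 1\|_1+\|X^\top\mathbf 1-\mathbf 1\|_1$.

**Greedy decoding.** Select a largest entry of $X$, delete its row and column, and continue on what remains. The $n$ selected positions form a permutation matrix $P_G(X)$. All results below hold for any way of breaking ties.

## 4 Theoretical Analysis

Sections 4.1 and 4.2 state the two theorems of Anonymous (2026) under their original numbers. Section 4.3 determines the optimal constant. Complete proofs are in Appendix A.

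### 4.1 Greedy Recovery

**Theorem 4.1** (Greedy recovery; Anonymous, 2026)**.** *For every admissible $h$, every $K\ge1$, and every real $Z$, the matrix $X=\mathcal S_K(Z)$ satisfies*

$$r_{\mathcal B}(X)\le\|X-P_G(X)\|_1\le4nQ(X)\le4n\kappa_hH_h(X).$$

*When $Q(X)<1/2$, no two column maxima share a row, $P_G(X)$ consists of their positions, and $\|X-P_G(X)\|_1\le2Q(X)$.*

In our proof, the threshold $1/2$ is the point below which (1) forces an entry of every row to round up. The factor $2$ comes from $\min(x,1-x)\le2x(1-x)$.

### 4.2 Exact Penalization

Put $M:=\max_{X\in[0,1]^{n\times n}}\|\nabla f(X)\|_\infty$ and $C_h:=4n\kappa_hM$. For a real matrix $\Lambda$, define

$$J_\Lambda(Z):=f(\mathcal S_K(Z))+\langle\Lambda,h(\mathcal S_K(Z))\rangle .$$

**Theorem 4.2** (Exact penalization; Anonymous, 2026)**.** *Suppose that $n\ge2$, $K\ge1$, $h$ is admissible, and $\rho:=\min_{i,j}\Lambda_{ij}>C_h$. Each real $Z$, with $X=\mathcal S_K(Z)$, satisfies*

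$$J_\Lambda(Z)\ge f(P_G(X))+(\rho-C_h)H_h(X)\ge v^\star+(\rho-C_h)H_h(X). \tag{3}$$

*The function $J_\Lambda$ has infimum $v^\star$ and has no minimizer. Whenever $J_\Lambda(Z)\le v^\star+\varepsilon$ with $\varepsilon>0$,*

$$H_h(X)\le\frac{\varepsilon}{\rho-C_h},\qquad 0\le f(P_G(X))-v^\star\le\varepsilon .$$

### 4.3 The Optimal Recovery Constant

Anonymous (2026) does not determine whether $4n$ is sharp. The linear dependence on $n$ turns out to be necessary for every fixed $K$, although the Marcus–Ree bound for exactly doubly stochastic matrices is dimension-free.

**Proposition 4.3** (Optimal constant)**.** *For $n\ge2$ and $K\ge1$, every $X=\mathcal S_K(Z)$ satisfies*

$$\|X-P_G(X)\|_1\le2nQ(X).$$

*For each $n\ge3$ and each $K\ge1$, no smaller constant is valid, even if $P_G(X)$ is replaced by a nearest permutation matrix.*

With this bound, the proof of Theorem 4.2 applies unchanged with $C_h=2n\kappa_hM$.

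## 5 Conclusion

After one row normalization and one column normalization, every row has an entry of size at least $1-Q(X)$. This fact reduces greedy recovery to entrywise rounding, and it yields the recovery and exact-penalty theorems for SRPD at full strength. A separate count shows that the best global recovery constant is $2n$ for $n\ge3$.

## REFERENCES

Erik Aas. Limit points of the iterative scaling procedure. *arXiv:1207.5462*, 2012.

Anonymous. Sinkhorn-reparameterized primal-dual optimization for scalable quadratic assignment. Submission to ICLR 2027, 2026.

Ludovick Bouthat, Javad Mashreghi, and Frédéric Morneau-Guérin. On a question of Erdős on doubly stochastic matrices. *arXiv:2306.05518*, 2023.

Koyo Hayashi, Hiroshi Hirai, and Keiya Sakabe. Finding Hall blockers by matrix scaling. *arXiv:2204.07425*, 2022.

Bo Jiang, Ya-Feng Liu, and Zaiwen Wen. $L_p$-norm regularization algorithms for optimization over permutation matrices. *arXiv:1608.06695*, 2016.

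Tjalling C. Koopmans and Martin Beckmann. Assignment problems and the location of economic activities. *Econometrica*, 25(1):53–76, 1957.

Junbin Liu, Ya Liu, Wing-Kin Ma, Mingjie Shao, and Anthony Man-Cho So. Extreme point pursuit, Part II: Further error bound analysis and applications. *arXiv:2403.06513*, 2024.

Marvin Marcus and Rimhak Ree. Diagonals of doubly stochastic matrices. *The Quarterly Journal of Mathematics*, 10:296–302, 1959.

Richard Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *The Annals of Mathematical Statistics*, 35(2):876–879, 1964.

## A PROOFS OF THE RESULTS

### A.1 Greedy Recovery by Entrywise Rounding

**Lemma A.1** (Row bound)**.** *If $R$ is positive with unit row sums and $X=T_c(R)$, then every row of $X$ has an entry of size at least $1-Q(X)$.*

*Proof.* Fix a row index $i$. Let $r$ be a column of $R$ and $x$ the corresponding column of $X$. These vectors are proportional and have entries in $[0,1]$, so for every $k$,

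$$r_i-x_i\ \le\ r_i-x_ir_k\ =\ r_i(1-x_k)\ \le\ 1-x_k. \tag{4}$$

Since $\sum_{k\ne i}x_k=1-x_i$, it follows that

$$r_i(1-x_i)=\sum_{k\ne i}x_kr_i\ \le\ \sum_{k\ne i}x_k(x_i+1-x_k)=\sum_kx_k(1-x_k).$$

Summing over the columns gives $\sum_jR_{ij}(1-X_{ij})\le Q(X)$. The left side is a weighted average of the numbers $1-X_{ij}$, so one of them is at most $Q(X)$. □

*Proof of Theorem 4.1.* Suppose $Q(X)<1/2$, and let $P$ be the $0/1$ matrix indicating the entries of $X$ above $1/2$. Each row has at least one such entry by Lemma A.1. Each column has at most one, since it sums to one. Hence $P$ is a permutation matrix. The indicated entries exceed all others, so they are the column maxima and the decoder selects exactly them. As $P$ is the entrywise rounding of $X$,

$$\|X-P_G(X)\|_1=\sum_{i,j}\min(X_{ij},1-X_{ij})\le2Q(X)\le4nQ(X).$$

If instead $Q(X)\ge1/2$, then $\|X-P_G(X)\|_1\le2n\le4nQ(X)$, because both matrices are nonnegative with total mass $n$.

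In either case, $X^\top\mathbf 1=\mathbf 1$ gives $r_{\mathcal B}(X)=\|(X-P_G(X))\mathbf 1\|_1\le\|X-P_G(X)\|_1$, and (2) gives the last inequality of the theorem. □

### A.2 Exact Penalization

*Proof of Theorem 4.2.* The mean value theorem on $[0,1]^{n\times n}$ and Theorem 4.1 give

$$f(P_G(X))-f(X)\le M\|X-P_G(X)\|_1\le C_hH_h(X).$$

Together with $\langle\Lambda,h(X)\rangle\ge\rho H_h(X)$ and $f(P_G(X))\ge v^\star$, this proves (3).

Thus $J_\Lambda(Z)-v^\star$ is at least the sum of the nonnegative terms $f(P_G(X))-v^\star$ and $(\rho-C_h)H_h(X)$. Both $\varepsilon$-bounds follow. For $n\ge2$, all entries of $X$ lie in $(0,1)$, so the second term is positive and $J_\Lambda(Z)>v^\star$.

Finally, let $P^\star$ be an optimal permutation matrix. Every row and column of $\exp(tP^\star)$ sums to $e^t+n-1$, so

$$\mathcal S_K(tP^\star)=\frac{\exp(tP^\star)}{e^t+n-1}\longrightarrow P^\star\qquad(t\to\infty).$$

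By continuity and $h(0)=h(1)=0$, we get $J_\Lambda(tP^\star)\to v^\star$. □

### A.3 The Optimal Constant

This subsection is not needed for Theorems 4.1 and 4.2. Its upper bound develops the missing-row argument of Anonymous (2026), recalled in Section 2.3, into a count of the decoder's mistakes.

*Proof of Proposition 4.3.* If $X$ is nonnegative with unit column sums and $P\in\mathcal P_n$, summing column by column gives

$$\|X-P\|_1=2\bigl(n-\langle X,P\rangle\bigr). \tag{5}$$

**Upper bound.** Put $m_j:=\max_iX_{ij}$ and $E:=\sum_j(1-m_j)$. Since $\sum_iX_{ij}^2\le m_j$, we have $E\le Q(X)$. By (5), it suffices to prove

$$L:=n-\langle X,P_G(X)\rangle\le nE.$$

This is clear if $E\ge1$, so assume $E<1$.

Mark one maximal entry in each column, using the decoder's selection whenever that selection is maximal in its column. The unmarked entries have total mass $E$. If $d$ of the selections are unmarked, then $L\le E+d$.

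A row whose selection $(i,j)$ is unmarked contains no mark. Indeed, a mark at $(i,l)$ would have $l\ne j$, and $E<1$ would give $X_{ij}\le1-m_j<m_l=X_{il}$. Column $l$ must then have been deleted before $(i,j)$ was selected, by a selection in another row of value at least $X_{il}$. That selection would be the mark of column $l$, a contradiction.

Applying (4) with $k$ the marked row of column $j$ gives

$$R_{ij}-X_{ij}\le R_{ij}(1-m_j)\le R_{ij}E.$$

Summing over $j$ shows that every row of $X$ has mass at least $1-E$. At least $d$ rows have no mark, so $d(1-E)\le E$. Hence $d\le(d+1)E$ and $L\le(d+2)E$.

It remains to check that $d\le n-2$. Otherwise all marks lie in one row, and that row of $R$ dominates every other row entrywise. Equal row sums then force all rows of $R$ to coincide. Every entry of $X$ is therefore maximal in its column, so $d=0$, contradicting $d\ge n-1\ge1$.

**Optimality.** For $n\ge3$, let $a:=1/(n-1)$ and

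$$X^\ast:=\begin{pmatrix}0&1&\cdots&1\\ a&0&\cdots&0\\ \vdots&\vdots&&\vdots\\ a&0&\cdots&0\end{pmatrix}.$$

Direct calculation gives $T_cT_r(X^\ast)=X^\ast$. All the sums used as divisors are positive, so $T_cT_r$ is continuous at $X^\ast$. Consequently, for each fixed $K$,

$$\mathcal S_K\bigl(\log(X^\ast+\delta\mathbf 1\mathbf 1^\top)\bigr)\longrightarrow X^\ast\qquad(\delta\downarrow0).$$

Now $Q(X^\ast)=1-a>0$, and $\langle X^\ast,P\rangle\le1+a=na$ for every $P\in\mathcal P_n$. By (5),

$$\min_{P\in\mathcal P_n}\|X^\ast-P\|_1\ge2n(1-a)=2nQ(X^\ast).$$

Both $Q$ and the distance to $\mathcal P_n$ are continuous, so any constant below $2n$ fails for sufficiently small $\delta$. □
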